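\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{Isotropic Gaussian Fields and Random Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exact formulae that express the mean numbers of stationary points and of minima of an isotropic Gaussian field on a sphere through the eigenvalues of the Gaussian Orthogonal Ensemble (GOE). The field is assumed to be centred, with $C^2$ sample paths and a covariance $F(x\cdot x')$ whose first two derivatives at $x=x'$ are positive. We compare the Kac--Rice formula for the field with the Kac--Rice formula for the quadratic form of a GOE matrix, whose stationary points are its eigenvectors. The two differ only in two variances, and the result follows, for every index, on dividing one normal density by another. Neither the joint density of the eigenvalues nor the Selberg integral is needed.
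\end{abstract}

\section{Introduction}

Counting the stationary points of a Gaussian field on a sphere is a basic problem in the theory of spherical spin glasses and in random real algebraic geometry. The central result of Fyodorov's paper \cite{F13} is a pair of exact formulae, for the mean number $\E\{\cN_s\}$ of all stationary points and the mean number $\E\{\cN_m\}$ of local minima. The analysis of topology trivialization in the $p$-spin model given there starts from these formulae. Our aim is to prove them with as little computation as possible.

Let $H$ be the standardized $N\times N$ GOE matrix. It is real symmetric, and its entries $H_{ij}$, $i\le j$, are independent centred Gaussians of variance $(1+\delta_{ij})/2N$. Write $\lambda_0\ge\dots\ge\lambda_{N-1}$ for its eigenvalues, $\rho_N$ for their mean density (of total mass one), and $\mathcal F_N$ for the distribution function of $\lambda_0$. The index of a stationary point is the number of negative eigenvalues of the Hessian there.

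\begin{theorem}
Let $N\ge2$, and let $V$ be a centred Gaussian field with $C^2$ sample paths on the sphere of radius $R$ in $\mathbb R^N$, with $\E\{V(x)V(x')\}=F(x\cdot x')$. Assume that $F$ is twice differentiable at $R^2$, with $F'(R^2)>0$ and $F''(R^2)>0$, and put
\[
B=\frac{F''(R^2)-F'(R^2)/R^2}{F''(R^2)+F'(R^2)/R^2}\in(-1,1).
\]
Then for $0\le k\le N-1$ the number $\cN_k$ of stationary points of index $k$ satisfies
\begin{equation}\label{main}
\E\{\cN_k\}=2\left(\frac{1+B}{1-B}\right)^{N/2}\sqrt{1-B}\;\E\left\{e^{-NB\lambda_k^2/2}\right\}.
\end{equation}
In particular,
\begin{align}
\E\{\cN_s\}&=4N\left(\frac{1+B}{1-B}\right)^{N/2}\sqrt{1-B}\int_0^\infty e^{-NBt^2/2}\rho_N(t)\,dt,\label{all}\\
\E\{\cN_m\}&=2\left(\frac{1+B}{1-B}\right)^{N/2}\sqrt{1-B}\int_{-\infty}^\infty e^{-NBt^2/2}\,\mathcal F_N'(t)\,dt.\label{min}
\end{align}
\end{theorem}

Formulae (\ref{all}) and (\ref{min}) are those of \cite[Secs.~2.2 and 3]{F13}, and (\ref{main}) is indicated there in a footnote. The two positivity assumptions are implicit in \cite{F13}, where both derivatives serve as variances of Gaussian densities. Sections 2 and 3 contain the proof. Section 4 applies the same idea to the parabolically confined landscape of \cite{F13}.

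The link between such counts and the GOE goes back to \cite{F04}. Identities of the form (\ref{main}), refined by the value of the field, were proved by Auffinger, Ben Arous and \v{C}ern\'y \cite{ABC} for pure $p$-spin models and by Auffinger and Ben Arous \cite{AB} for mixtures; see also \cite{FLD,CS}. The derivations known to us share one plan. The covariance is differentiated four times to find the law of the Hessian. The mean modulus of its determinant is written as an integral against the joint density of $N-1$ GOE eigenvalues, and the determinant is absorbed into a Vandermonde factor of size $N$. Finally the constant is assembled from two Selberg integrals and the volume of the sphere. We replace these steps by a comparison with the single field $-\frac12x^THx$, for which the answer is evident. The determinant is never evaluated, and the volume of the sphere cancels.

The ingredients are not new. That the case $p=2$ is solved by eigenvectors is noted in \cite[Remark 2.3]{ABC} as a check on the general formula, and a similar check appears in \cite[Sec.~8.3]{CYC}. The closest work is that of Nicolaescu \cite{Nic}, who applies the Kac--Rice formula to the GOE quadratic form; his computation is essentially our Lemma \ref{quad} summed over $k$. He then combines it with the joint eigenvalue density in order to evaluate Mehta's integral. For non-Hermitian matrices, Fyodorov \cite{F25} counts eigenvectors by the Kac--Rice method and thereby avoids the Jacobian computation of \cite{EKS}. The conclusion of Lemma \ref{local} is also known \cite{AB,F13}. What we have not found in the literature is the use of the quadratic case to prove the general one.

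\subsection{The Kac--Rice formula}

We quote one result, which is also the starting point of \cite{F13,ABC,AB}. For a symmetric matrix $K$, let $D_k(K)=|\det K|$ if $K$ has exactly $k$ negative eigenvalues, and $D_k(K)=0$ otherwise. Let $U$ be a Gaussian field with $C^2$ paths on an open set $\Omega\subset\mathbb R^n$, such that for every $x$ the vector $\nabla U(x)$ has a density $p_x$. Then almost surely the Hessian is nonsingular at every stationary point, and for every continuous $\phi\ge0$
\begin{equation}\label{KR}
\E\sum_{\substack{x\ \text{stationary}\\ \text{of index } k}}\phi(U(x))
=\int_\Omega \E\left\{D_k(\nabla^2U(x))\,\phi(U(x))\,\middle|\,\nabla U(x)=0\right\}p_x(0)\,dx .
\end{equation}
The first assertion is \cite[Proposition 2.1]{AAL}. Given that, (\ref{KR}) is \cite[Theorem 6.4]{AW}, extended from bounded continuous weights and compact sets by monotone convergence; see also \cite[Sec.~7]{AAL}.

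The integrand transforms as a density under changes of coordinates. Hence (\ref{KR}) holds on the unit sphere $S\subset\mathbb R^N$, with $n=N-1$ and the Riemannian gradient, Hessian and volume. If $U$ is centred and its covariance depends only on $x\cdot x'$, the integrand is constant, and we may evaluate it at the pole $e=(0,\dots,0,1)$. The gradient $v$ and the Hessian $K$ at $e$ are the ordinary ones, at $y=0$, in the chart $y\mapsto(y,\sqrt{1-|y|^2})$. If the components of $v$ are independent of variance $a>0$, and $v$ is independent of $K$ and $\phi(U(e))$, we obtain
\begin{equation}\label{KRS}
\E\sum_{\substack{x\ \text{stationary}\\ \text{of index } k}}\phi(U(x))=|S|\,(2\pi a)^{-n/2}\;\E\{D_k(K)\,\phi(U(e))\}.
\end{equation}

\section{Stationary points of an isotropic field on a sphere}

\subsection{The field near one point}

Replacing $V(x)$ by $\gamma V(Rx)$ with $\gamma>0$ changes none of the counts. We may therefore assume that $V$ lives on $S$ and has covariance $f(x\cdot x')$, where $f(u)=\gamma^2F(R^2u)$ and $\gamma$ is chosen so that
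\begin{equation}\label{norm}
f''(1)=\frac1{2N},\qquad a:=f'(1)=\frac1{2N}\,\frac{1-B}{1+B}.
\end{equation}

Two isotropic fields can be examined by inspection. Write
\[
H=\begin{pmatrix}\tilde H&w\\ w^T&T\end{pmatrix},
\]
where $\tilde H$ is $n\times n$. The three blocks are independent, each $w_i$ has variance $1/2N$, and $T$ has variance $1/N$. The quadratic field $Q(x)=-\frac12x^THx$ has covariance $(x\cdot x')^2/4N$, and in our chart
\begin{equation}\label{Q}
Q=-\tfrac12T-w\cdot y+\tfrac12\,y^T(T\id-\tilde H)\,y+O(|y|^3).
\end{equation}
The linear field $L(x)=h\cdot x$, with $h=(\tilde h,h_N)$ a standard Gaussian vector, has covariance $x\cdot x'$, and
\begin{equation}\label{L}
L=h_N+\tilde h\cdot y-\tfrac12h_N|y|^2+O(|y|^3).
\end{equation}
Thus $(v,K)$ equals $(-w,\,T\id-\tilde H)$ for $Q$ and $(\tilde h,\,-h_N\id)$ for $L$. These two cases determine all the others.

\begin{lemma}\label{local}
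For the field $V$, normalized by (\ref{norm}), the components of $v$ are independent of variance $a$, and $v$ is independent of $K$. Moreover $K$ has the law of $\tau\id-\tilde H$, where $\tau$ is a centred Gaussian of variance $1/(N(1+B))$, independent of $\tilde H$.
\end{lemma}

\begin{proof}
Put $\sigma=a-1/2N$, which may have either sign. By (\ref{norm}) and Taylor's formula,
\begin{equation}\label{taylor}
f(u)=\text{const}+\frac{u^2}{4N}+\sigma u+o\big((1-u)^2\big)\qquad(u\to1).
\end{equation}
The entries of $v$ and $K$ are limits of first and second difference quotients with step $\varepsilon\to0$. The convergence is almost sure and so, the variables being Gaussian, holds in $L^2$. The covariance of two entries is therefore a limit of the form
\[
\lim_{\varepsilon\to0}\ \varepsilon^{-j}\sum_r c_r\,f(u_r),\qquad j\le4,\quad \sum_r c_r=0 .
\]
Here the finitely many coefficients $c_r$ are fixed. Each $u_r$ is the scalar product of two points within $O(\varepsilon)$ of $e$, so that $1-u_r=O(\varepsilon^2)$. The constant and the remainder in (\ref{taylor}) contribute nothing to such a limit. Consequently the covariance matrix of $(v,K)$ for $V$ is that for $Q$ plus $\sigma$ times that for $L$.

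By (\ref{Q}) and (\ref{L}), adding this multiple leaves $v$ uncorrelated with $K$. It changes the variance $1/2N$ of each $w_i$ to $1/2N+\sigma=a$, and the variance $1/N$ of $T$ to $1/N+\sigma=1/(N(1+B))>0$. A centred Gaussian law is determined by its covariance, and the lemma follows.
\end{proof}

Define
\[
\Psi_k(t)=\E\{D_k(t\id-\tilde H)\}.
\]
We shall not need to know this function. By Lemma \ref{local} and (\ref{KRS}) with $\phi=1$,
\begin{equation}\label{forV}
\E\{\cN_k\}=|S|\,(2\pi a)^{-n/2}\;\E\{\Psi_k(\tau)\}.
\end{equation}

\subsection{Comparison with the GOE quadratic form}

\begin{lemma}\label{quad}
For $0\le k\le N-1$ and every continuous $\phi\ge0$,
\begin{equation}\label{forQ}
2\,\E\{\phi(\lambda_k)\}=|S|\,(\pi/N)^{-n/2}\;\E\{\Psi_k(T)\,\phi(T)\}.
\end{equation}
In particular, $\lambda_k$ has a density.
\end{lemma}

\begin{proof}
The eigenvalues of $H$ are almost surely distinct, since the discriminant is a nonzero polynomial in the entries. The stationary points of $Q$ on $S$ are the unit eigenvectors. In an orthonormal eigenbasis we have, on $S$,
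\[
Q(x)=-\tfrac12\lambda_k+\tfrac12\sum_{i\ne k}(\lambda_k-\lambda_i)\,x_i^2 .
\]
So the stationary points of index $k$ are exactly the two unit eigenvectors belonging to $\lambda_k$, and $-2Q=\lambda_k$ at both. The sum of $\phi(-2Q)$ over these points is $2\phi(\lambda_k)$. By (\ref{Q}) and (\ref{KRS}), with gradient variance $1/2N$, its mean is the right-hand side of (\ref{forQ}).
\end{proof}

\begin{proof}[Proof of (\ref{main}) and (\ref{all})]
Take for $\phi$ the density of $\tau$ divided by the density of $T$:
\[
\phi(t)=\sqrt{1+B}\;e^{-NBt^2/2}.
\]
Then $\E\{\Psi_k(T)\phi(T)\}=\E\{\Psi_k(\tau)\}$. Comparing (\ref{forV}) with (\ref{forQ}) and using (\ref{norm}), we find
\[
\E\{\cN_k\}=(2Na)^{-n/2}\cdot2\,\E\{\phi(\lambda_k)\}
=2\left(\frac{1+B}{1-B}\right)^{(N-1)/2}\sqrt{1+B}\;\E\left\{e^{-NB\lambda_k^2/2}\right\},
\]
which is (\ref{main}). The densities of the $\lambda_k$ add up to $N\rho_N$, and $\rho_N$ is even because $-H$ has the law of $H$. Summing over $k$ gives (\ref{all}).
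\end{proof}

\section{Minima of an isotropic field on a sphere}

Almost surely no stationary point of $V$ has a singular Hessian, so the local minima are exactly the stationary points of index $0$. Since $\lambda_0$ has density $\mathcal F_N'$, formula (\ref{min}) is the case $k=0$ of (\ref{main}). This completes the proof of the theorem. \qed

\section{A stationary landscape with parabolic confinement}

This section is not needed for the theorem. It shows that Lemma \ref{quad} also gives the exact formulae for the second model of \cite{F13}, studied earlier in \cite{F04,FN}. Let $\mu>0$ and $n=N-1\ge1$, and consider $\frac\mu2|x|^2+W(x)$ on $\mathbb R^n$. Here $W$ is a centred Gaussian field with $C^2$ paths and covariance $Ng(|x-x'|^2/2N)$, and $g$ is twice differentiable at $0$ with $g'(0)<0<g''(0)$. Put $m=\mu/\sqrt{g''(0)}$. With $z=x-x'$, the covariance equals
\[
Ng(0)+\tfrac12g'(0)|z|^2+\tfrac1{8N}g''(0)|z|^4+o(|z|^4).
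\]
As in Lemma \ref{local}, the remainder can be ignored. Differentiating the polynomial shows that $\nabla W(x)$ has covariance $-g'(0)\id$ and is independent of $\nabla^2W(x)$, and that
\[
\E\{\partial^2_{ij}W\,\partial^2_{rs}W\}=\frac{g''(0)}{N}\left(\delta_{ij}\delta_{rs}+\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr}\right).
\]
The Hessian of the landscape thus has the law of $\sqrt{2g''(0)}\,(\eta\id-\tilde H)$, where $\eta$ is Gaussian with mean $m/\sqrt2$ and variance $1/2N$, independent of $\tilde H$. In (\ref{KR}) the factor $p_x(0)$ is the density of $\nabla W(0)$ at $-\mu x$, and its integral over $x$ is $\mu^{-n}$. Hence the mean number of stationary points of index $k$ is $(\sqrt2/m)^n\,\E\{\Psi_k(\eta)\}$.

Now apply (\ref{forQ}) with the density of $\eta$ divided by that of $T$,
\[
\phi(t)=\sqrt2\,e^{-Nm^2/2}\,e^{-\frac N2(t^2-2\sqrt2mt)},
\]
and insert $|S|=2\pi^{N/2}/\Gamma(N/2)$. The result is
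\begin{equation}\label{par}
\E\{\cN_k^{(par)}\}=\frac{2^{N/2}\,\Gamma(N/2)\,e^{-Nm^2/2}}{\sqrt\pi\,N^{(N-1)/2}\,m^{N-1}}\;
\E\left\{e^{-\frac N2(\lambda_k^2-2\sqrt2m\lambda_k)}\right\}.
\end{equation}
The case $k=0$ counts minima. The sum over $k$ is the formula of \cite[Sec.~4]{F13}, once two misprints there are corrected: the square root in $m$ is missing, and the omitted integration measure should be $dt/\sqrt{2\pi}$.

\section{Discussion and conclusions}

The proof accounts for each factor in (\ref{main}). The number $2$ counts the unit vectors on an eigenline. The power $\big(\frac{1+B}{1-B}\big)^{(N-1)/2}$ is the ratio of the densities at zero of the gradients of $V$ and $Q$. What remains, $\sqrt{1+B}\,e^{-NB\lambda_k^2/2}$, is the likelihood ratio of the scalar shifts in their Hessians. A matrix of size $N$ appears, although the Hessian has size $N-1$, because the Hessian of $Q$ is built from the corner entry of $H$ and the complementary block.

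Apart from the Kac--Rice formula, we have used only Taylor's formula, the spectral theorem and elementary facts about Gaussian vectors. The argument concerns first moments at finite $N$. The large-$N$ analysis in \cite{F13} rests in addition on asymptotics of $\rho_N$ and $\mathcal F_N$, which we have not revisited.

\end{document}
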